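# Exact posterior contraction for exponential-variance priors and their sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pati and Bhattacharya showed that a hierarchical Gaussian prior with exponentially decaying variances adapts to every Sobolev smoothness $\beta>0$ in the Gaussian sequence model, up to a power of $\log n$. We determine the worst-case posterior radius of their prior, including the constant, for a class of hyperpriors containing all Gamma laws. It is of order $(\log n/n)^{\beta/(2\beta+1)}$, and no fixed hyperprior on scale and amplitude improves the constant. We then show that the loss is governed by the number of exponentials in the variance. With $m$ of them, $\log n$ is replaced by the $m$-fold iterated logarithm, again with an exact constant, and no fixed hyperprior improves the order. With a geometrically distributed number of exponentials, the posterior contracts at the minimax rate for every $\beta>0$. None of the priors depends on the smoothness or on the sample size.

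**Keywords:** adaptation; exact constant; iterated logarithm; lower bound; posterior contraction; sequence model.

## 1. Introduction

Suppose that we observe

$$X_i=\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\dots, \tag{1}$$

where the $Z_i$ are independent standard normal variables and $\theta\in\ell_2$ is unknown. This is the white noise model written in an orthonormal basis. Over the Sobolev ball $\Theta_\beta(B)=\{\theta:\sum_i i^{2\beta}\theta_i^2\le B\}$, the minimax rate in $\ell_2$ is $n^{-\beta/(2\beta+1)}$ [2]. A Gaussian prior with variances $i^{-2\beta-1}$ attains this rate [3, 4]. Belitser & Ghosal [4] and Knapik et al. [5] treated unknown $\beta$ by putting a prior on the exponent.

Pati & Bhattacharya [1] proposed instead the variances $a^{-1}e^{-i/a}$, with a hyperprior on $a$, as a counterpart of the rescaled Gaussian process of van der Vaart & van Zanten [6]. Their main result, [1, Theorem 3.2], gives the rate $n^{-\beta/(2\beta+1)}(\log n)^t$ at each fixed parameter of smoothness $\beta$, provided that

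$$t>\max\{2\beta-q/2,\;q/2,\;2\beta/(2\beta+1)\}. \tag{2}$$

Here $q$ describes the tail of the hyperprior, and $q=0$ for a Gamma law. Hadji & Szabó [7] studied the same variances. They obtained empirical and hierarchical Bayes rates that are minimax up to a logarithmic factor, and showed that the marginal likelihood oversmooths. For related heat kernel priors, Castillo, Kerkyacharian & Picard [8] proved upper and lower bounds whose order in dimension one is $(\log n/n)^{\beta/(2\beta+1)}$. The same rate arises for randomly truncated series [9], where a random amplitude removes the logarithm on a bounded range of $\beta$ [10]. Adaptation to all $\beta$ without a logarithm was achieved with block priors by Gao & Zhou [11] and by Hoffmann, Rousseau & Schmidt-Hieber [12].

In this paper we find the exact size of the loss for the prior of [1], and show how it decreases when independent exponential-variance sequences are added together. For a sum of $m$ such sequences, the squared worst-case posterior radius over $\Theta_\beta(B)$ is asymptotic to

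$$\epsilon_{n,m}^2=\{(2\beta+1)B\}^{\frac1{2\beta+1}}\left(\frac{\beta\log^{(m)}N}{n}\right)^{\frac{2\beta}{2\beta+1}},\qquad N=(Bn)^{\frac1{2\beta+1}}, \tag{3}$$

where $\log^{(m)}$ is the logarithm iterated $m$ times. The case $m=1$ is the prior of [1]. For $q<2$ it replaces (2) by $t=\beta/(2\beta+1)$, uniformly over the ball and with the exact constant. We also prove lower bounds for every hyperprior that does not depend on $n$. They show that a bounded number of terms never gives the minimax rate. A geometric prior on the number of terms does give it. To our knowledge, the exact constants and the hierarchy of iterated logarithms are new.

As in [5, 7], we work directly with the marginal likelihood. We control its noise by writing monotone weights as averages of projections, a device from the theory of ordered smoothers [13]. The lower bounds for general hyperpriors use the comparison of prior masses in [14, 15]. We apply it along a dyadic sequence of sample sizes, in the spirit of the cumulative risk bounds of [16].

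## 2. Preliminaries

We write $\|\cdot\|$ for the $\ell_2$ norm, $\theta_0$ for the true parameter, and $\mathbb E_{\theta_0}$ for expectation under (1). The numbers $\beta,B>0$ are fixed and $n\to\infty$. With $N$ as in (3), put $L_0=N$ and $L_j=\log L_{j-1}$. For fixed $m\ge1$, put

$$\lambda=\beta L_m,\qquad K=N\{(2\beta+1)/\lambda\}^{1/(2\beta+1)},\qquad R=R_n=\lambda K=n\epsilon_{n,m}^2 .$$

Then $K=o(N)$, $N=o(R)$ and $R=o(NL_m)$.

Let $\mu=\sqrt n\,\theta_0$, and let $T(k)=\sum_{i>k}\mu_i^2$ for real $k\ge0$. On $\Theta_\beta(B)$ we have $\sum_i i^{2\beta}\mu_i^2\le N^{2\beta+1}$, and so $T(k)\le N(N/k)^{2\beta}$.

For a positive summable sequence $v$, let $\Pi_v=\bigotimes_i \mathcal N(0,v_i)$, $u_i=nv_i$ and $s_i=u_i/(1+u_i)$. The function $g(u)=\log(1+u)-u/(1+u)$ increases from $0$ to $\infty$ on $[0,\infty)$. Define the following functions of $v$:

$$A=\sum_i(1-s_i)\mu_i^2,\quad G=\sum_i g(u_i),\quad F=A+G,\quad b=\sum_i(1-s_i)^2\mu_i^2,\quad S=\sum_i s_i .$$

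Here $F/2$ is the Kullback–Leibler divergence between the true law of the data and their marginal law under $\Pi_v$. Under $\Pi_v$, the squared bias of the posterior mean is $b/n$ and the total posterior variance is $S/n$. Note that $b\le A$.

## 3. Prior specification and main results

This section defines the priors and states the results. All proofs are in the Supplement that follows the references.

Let $\mathcal V_m=(0,\infty)^{2m}$ be the set of parameters $(\tau_j,a_j)_{j\le m}$. We use the letter $v$ both for such a parameter and for the variance sequence

$$v_i=\sum_{j=1}^m\tau_je^{-i/a_j},\qquad i=1,2,\dots, \tag{4}$$

and we put $W=W(v)=\max_j a_j$. An *$m$-term prior* is a mixture $\int\Pi_v\,H(dv)$, where $H$ is any probability measure on $\mathcal V_m$ that does not depend on $n$. Since a term can be split in two, this includes priors with fewer than $m$ terms.

As in [1], let $h$ be a density on $(0,\infty)$ such that, for all large $x$,

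$$C_1x^p\exp(-D_1x\log^qx)\le h(x)\le C_2x^p\exp(-D_2x\log^qx), \tag{5}$$

where $C_1,C_2,D_1,D_2>0$ and $p,q\ge0$. Let $H_m$ be the law on $\mathcal V_m$ given by

$$a_1,\dots,a_m\sim h,\qquad w_2,\dots,w_m\sim \mathrm{Unif}(0,1),\qquad \tau_1=\frac1{a_1},\quad \tau_j=\frac{w_j}{a_j}\quad(j\ge2),$$

with all draws independent. Define

$$\Pi^{(m)}=\int\Pi_v\,H_m(dv),\qquad \Pi^{(\infty)}=\sum_{m\ge1}2^{-m}\,\Pi^{(m)} .$$

Thus $\Pi^{(1)}$ is the hierarchical prior of [1]. A draw from $\Pi^{(m)}$ is $\theta^{[1]}+\sum_{j=2}^m\sqrt{w_j}\,\theta^{[j]}$, where the $\theta^{[j]}$ are independent draws from $\Pi^{(1)}$.

The effect of the extra terms can be seen by plotting $\log u_i$ against $i$. To accommodate the whole Sobolev ball, the plot should lie above the convex curve $2\beta\log(N/i)$, while the marginal likelihood charges roughly the area under the plot. Each term of (4) is a straight line. The first line starts at height about $2\beta L_1$, so an area of order $N$ takes it as far as $i=N/L_1$. There the curve has fallen to $2\beta L_2$. A second line can start at this height and reach $N/L_2$, and so on. The following prior concentration bound makes this precise.

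**Lemma 3.1.** *Assume (5) and fix $d>0$. For all large $n$, the following holds for every $m\ge1$ and all real knots $1=\kappa_0<\dots<\kappa_m\le N$ such that $r_j=\log(N/\kappa_j)$ satisfies*

$$r_1\le d\log L_1,\qquad r_{m-1}\ge1,\qquad r_j\le r_{j-1}/2\quad(1\le j\le m).$$

*Put $\alpha_j=\kappa_j/\{2\beta(r_{j-1}-r_j)\}$. There is a set $\mathcal U\subset\mathcal V_m$ with $-\log H_m(\mathcal U)\le C(\log n)^q\sum_j\alpha_j$ on which $W\le2\max_j\alpha_j$ and, for every $\theta_0\in\Theta_\beta(B)$,*

$$F\le e^\beta N+T(\kappa_m)+(2+o(1))\sum_{j=1}^m\alpha_j(\beta r_{j-1}+2)^2. \tag{6}$$

*The constant $C$ depends only on $h$, and the $o(1)$ term is uniform in $m$ and the knots.*

Our main result identifies the posterior radius.

**Theorem 3.1.** *Fix $m\ge1$. Assume (5), with $q<2$ if $m=1$ and $q=0$ if $m\ge2$. Let $\Pi=\Pi^{(m)}$. Then for all $\beta,B>0$ and $\delta\in(0,1)$,*

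$$\sup_{\theta_0\in\Theta_\beta(B)}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|>(1+\delta)\epsilon_{n,m}\mid X\big)\to0, \tag{7}$$

$$\inf_{\theta_0\in\Theta_\beta(B)}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|\le(1-\delta)\epsilon_{n,m}\mid X\big)\to0. \tag{8}$$

*If $m=1$ and $q\ge2$, then (7) holds with the radius $M\{(\log n)^{q-1}/n\}^{\beta/(2\beta+1)}$ for some constant $M$.*

For every hyperprior allowed in [1], the power of $\log n$ is therefore at most $\max(1,q-1)\beta/(2\beta+1)$. This is strictly smaller than the right side of (2). For a Gamma hyperprior, the squared radius is asymptotic to

$$\{(2\beta+1)B\}^{\frac1{2\beta+1}}\left(\frac{\beta}{2\beta+1}\cdot\frac{\log n}{n}\right)^{\frac{2\beta}{2\beta+1}},$$

whatever the parameters of the Gamma law. With one more term, the expression in the large parentheses becomes $\beta\log\log n/n$.

The next theorem shows that the gain from an extra term cannot be obtained by changing the hyperprior. It imposes no condition on $H$, which may even depend on $\beta$ and $B$.

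**Theorem 3.2.** *Fix $m\ge1$ and $\beta,B>0$.*

*(a) With $c_\beta=1/(5\sqrt{2\beta+1})$, every $m$-term prior $\Pi$ satisfies*

$$\liminf_{n\to\infty}\ \inf_{\theta_0\in\Theta_\beta(B)}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|\le c_\beta\,\epsilon_{n,m}\mid X\big)=0 .$$

*(b) For every positive sequence $\delta_n\to0$, there is a single $\theta_0\in\Theta_\beta(B)$ at which every $m$-term prior $\Pi$ satisfies*

$$\liminf_{n\to\infty}\ \mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|\le\delta_n\epsilon_{n,m}\mid X\big)=0 .$$

*(c) If $m=1$, then (8) holds for every one-term prior $\Pi$ and every $\delta\in(0,1)$.*

By (b), the order cannot be improved even for fixed parameters, which is the setting of [1]. By (c), the normalization $\tau=1/a$ of [1] with a Gamma hyperprior is asymptotically optimal, constant included, among all joint laws of $(\tau,a)$. By (a), a prior of the form (4) can be minimax only if its number of terms is unbounded. The geometric mixture achieves this.

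**Theorem 3.3.** *Assume (5) with $q=0$. For every $\beta>0$ there is $M=M(\beta,h)$ such that, for every $B>0$,*

$$\sup_{\theta_0\in\Theta_\beta(B)}\mathbb E_{\theta_0}\Pi^{(\infty)}\Big(\|\theta-\theta_0\|^2>MB^{\frac1{2\beta+1}}n^{-\frac{2\beta}{2\beta+1}}\ \Big|\ X\Big)\to0 .$$

We close with the auxiliary result behind the lower bounds. It constructs a signal with $m$ spikes, each of which occupies one term of (4), together with a flat part that is slightly too weak to be worth fitting.

**Lemma 3.2.** *Fix $m\ge1$ and $\rho\in(0,1)$. Let $t_j=\lceil NL_m^2/L_{j-1}\rceil$ for $1\le j\le m$. Define $\theta^{(n)}=\mu/\sqrt n$ by $\mu_i\ge0$ and*

$$\mu_i^2=\rho\lambda\,1\{i\le K\}+\frac{1-\rho}{2m}\sum_{j=1}^mN(N/t_j)^{2\beta}\,1\{i=t_j\}.$$

*Then $t_m=o(K)$, and $\theta^{(n)}\in\Theta_\beta(B)$ for large $n$. At $\theta_0=\theta^{(n)}$, uniformly over $v\in\mathcal V_m$ with $F\le2R$,*

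$$b+\rho G\ge\rho R-o(R). \tag{9}$$

### 3.1. Connection with sums of rescaled Gaussian processes

The sequence $a^{-1}e^{-i/a}$ was derived in [1] as an approximation to the eigenvalues of the kernel $\exp\{-a^2(s-t)^2\}$. In the same informal sense, $\Pi^{(m)}$ corresponds to the kernel $\sum_{j\le m}w_j\exp\{-a_j^2(s-t)^2\}$, with $w_1=1$. Sums of kernels are commonly used for signals with features on several scales [17], and Yang & Tokdar [18] used sums of rescaled processes to capture additive structure in many covariates. Our results suggest that such sums help even for a univariate function with a single degree of smoothness. This is only an analogy. The terms of (4) share one eigenbasis, whereas these kernels in general do not.

## 4. Discussion

The logarithmic loss of the exponential-variance prior comes from using one exponential for both the large leading coordinates and the many coordinates near the noise level. Each further exponential replaces the factor $L_m$ by its logarithm.

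The constants are asymptotic, and for $m\ge2$ the convergence is very slow, so (3) should not be read as a finite-sample approximation. Theorem 3.2 does not cover priors that change with $n$. For $m\ge2$ it determines the best possible order, along a subsequence of sample sizes, and leaves open whether another $m$-term prior has a smaller constant than $\Pi^{(m)}$. It would also be interesting to know whether $\Pi^{(\infty)}$ avoids the undercoverage of credible sets found in [7].

## Supplement: proofs

We say that the posterior *concentrates* on a sequence of sets, possibly depending on $\theta_0$, if the expected posterior mass of their complements tends to zero uniformly over $\theta_0\in\Theta_\beta(B)$.

### S.1. The marginal likelihood

For every $v$ of the form (4) and every $U>0$,

$$S\le G/g(U)+1+UW. \tag{10}$$

Indeed, at most $G/g(U)$ indices have $u_i>U$. If $i_0$ is the first index with $u_{i_0}\le U$, then $s_{i_0+l}\le Ue^{-l/W}$, and $\sum_{l\ge1}e^{-l/W}\le W$. Since $g(1)>1/6$, we have in particular $S\le6G+1+W$.

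Let $\Lambda(v)$ be the marginal likelihood under $\Pi_v$, divided by the likelihood at $\theta_0$. The posterior of $v$ is proportional to $\Lambda(v)H(dv)$. Evaluating the densities of $\mathcal N(0,1+u_i)$ and $\mathcal N(\mu_i,1)$ at $\mu_i+Z_i$ gives

$$-2\log\Lambda(v)=F+2\sum_i(1-s_i)\mu_iZ_i-\sum_is_i(Z_i^2-1). \tag{11}$$

**Lemma S.1.** *For each $\gamma\in(0,1)$ there are events $\Omega_n(\gamma)$, with probability tending to one uniformly in $\theta_0\in\ell_2$, on which the following hold for all $m$ and all $v\in\mathcal V_m$:*

$$|2\log\Lambda(v)+F|\le\gamma(F+W)+3\log n, \tag{12}$$

$$\Pi_v\Big(\big|\sqrt n\|\theta-\theta_0\|-\sqrt b\,\big|>3\sqrt{S+\log n}\ \Big|\ X\Big)\le n^{-1/2}. \tag{13}$$

*Proof.* Let $\Omega_n(\gamma)$ be the event that, for all integers $k\ge0$,

$$\Big|\sum_{i\le k}(Z_i^2-1)\Big|\le\frac\gamma6k+\log n,\qquad 2\Big|\sum_{i>k}\mu_iZ_i\Big|\le\frac\gamma6T(k)+\log n .$$

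The first family of inequalities holds with probability tending to one by the strong law of large numbers. The sums in the second family have the joint law of a Brownian motion $\mathbb B$ at the times $T(k)$. Since $\sup_{t\ge0}(2|\mathbb B_t|-\gamma t/6)$ is almost surely finite, the second family also holds with probability tending to one, uniformly in $\theta_0$.

Put $s_0=1$. The sequence $s$ decreases to zero, so $\nu_k=s_k-s_{k+1}$, $k\ge0$, is a probability vector, and $s_i=\sum_k\nu_k1\{i\le k\}$. Averaging the inequalities above with weights $\nu_k$ yields

$$\Big|\sum_is_i(Z_i^2-1)\Big|\le\frac\gamma6S+\log n,\qquad2\Big|\sum_i(1-s_i)\mu_iZ_i\Big|\le\frac\gamma6A+\log n .$$

The rearrangements are valid for all $v$ outside a single null set, because $\sum_i\mu_iZ_i$ converges, $Z_i=O(i)$, and $s_i$ decays geometrically. Now (12) follows from (11) and $A+S\le6F+1+W$.

Given $v$ and $X$, the coordinates of $\sqrt n(\theta-\theta_0)$ are distributed as $-(1-s_i)\mu_i+s_iZ_i+\sqrt{s_i}\,\xi_i$, with independent standard normal $\xi_i$. The first of these three vectors has norm $\sqrt b$. The second has squared norm at most $\sum_is_iZ_i^2\le2S+\log n$. The norm of the third is a $1$-Lipschitz function of $\xi$ with mean at most $\sqrt S$. By Gaussian concentration it exceeds $\sqrt S+\sqrt{\log n}$ with probability at most $n^{-1/2}$. The triangle inequality gives (13). ∎

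By (5), there is $c\in(0,1)$ with $\int e^{ca}h(a)\,da<\infty$. Since $e^{cW}\le\sum_je^{ca_j}$, we have $\int e^{cW}dH<\infty$ both for $H=H_m$ and for $H=\sum_m2^{-m}H_m$.

**Lemma S.2.** *Let $H$ be one of these hyperpriors and let $0<\gamma\le c$. Suppose that $H(F\le f_0,\,W\le w_0)\ge e^{-\pi_0}$, where $f_0,w_0,\pi_0$ may depend on $n$ and $\theta_0$. Then the posterior concentrates on*

$$\{(1-\gamma)F+cW\le(1+\gamma)f_0+w_0+2\pi_0+8\log n\}.$$

*It also concentrates on $\{n\|\theta-\theta_0\|^2\le C(f_0+w_0+\pi_0+\log n)\}$, where $C$ depends only on $c$.*

*Proof.* On $\Omega_n(\gamma)$, (12) gives

$$\int\Lambda\,dH\ge n^{-3/2}e^{-\{(1+\gamma)f_0+w_0+2\pi_0\}/2},\qquad\int e^{\{(1-\gamma)F+cW\}/2}\Lambda\,dH\le n^{3/2}\int e^{cW}dH .$$

By Markov's inequality, the complement of the first set has posterior mass $O(1/n)$ on this event. The second claim follows from the first with $\gamma=c$, together with (13), $b\le F$ and $S\le6F+1+W$. ∎

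### S.2. Proof of Lemma 3.1

We have $r_0=L_1$ and $\kappa_1\ge N/L_1^d$, so the assumptions give

$$\frac{N}{2\beta L_1^{d+1}}\le\alpha_j\le\frac{\kappa_j}{\beta r_{j-1}}\le\frac N\beta. \tag{14}$$

Write $y_j=\log(n\tau_j)$. Let $\mathcal U$ be the set on which

$$a_j\in[\alpha_j,\alpha_j+1]\quad(j\ge1),\qquad\tau_1=1/a_1,\qquad y_j\in[2\beta r_{j-1},\,2\beta r_{j-1}+1]\quad(j\ge2).$$

By (14), $a_j=(1+o(1))\alpha_j$ uniformly on $\mathcal U$, which gives the bound on $W$. Also $y_1=2\beta r_0+\log\{N/(Ba_1)\}$. By (14), the last logarithm is positive for large $n$ and is $O(\log L_1)$. Hence $2\beta r_0\le y_1\le(1+o(1))2\beta r_0$.

*Prior mass.* For $j\ge2$, given $a_j$, the variable $\tau_j$ has density $a_j\ge1$ on $(0,1/a_j)$. The interval prescribed for it has length at least $1/n$. Its right endpoint is at most $eL_1^{2\beta d}/n$, which is smaller than $1/a_j$ by (14). Therefore

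$$H_m(\mathcal U)\ge\prod_{j=1}^m\Big(n^{-1}\int_{\alpha_j}^{\alpha_j+1}h\Big).$$

The stated bound follows from (5), because $\log n\le\alpha_j\le n-1$ for large $n$.

*The term $A$.* For $\kappa_{j-1}\le i\le\kappa_j$, keeping only the $j$th term of (4) gives

$$\log\{u_i(i/N)^{2\beta}\}\ge2\beta\log(i/\kappa_{j-1})-i/\alpha_j .$$

The right side is a concave function of real $i$. It vanishes at $\kappa_j$. At $\kappa_{j-1}$ it equals $-2\beta xe^{-x}\ge-\beta$, where $x=r_{j-1}-r_j$. Thus $u_i\ge e^{-\beta}(N/i)^{2\beta}$ for all $i\le\kappa_m$, and

$$A\le e^\beta N^{-2\beta}\sum_ii^{2\beta}\mu_i^2+T(\kappa_m)\le e^\beta N+T(\kappa_m).$$

*The term $G$.* We use $g(u)\le\log(1+u)$, the subadditivity of $u\mapsto\log(1+u)$, and $\log(1+e^x)\le x_++e^{-|x|}$. They give

$$G\le\sum_ja_j\int_0^\infty\log(1+e^{y_j-t})\,dt\le\sum_ja_j(y_j^2/2+2). \tag{15}$$

Inserting the bounds on $a_j$ and $y_j$ proves (6). ∎

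### S.3. Proof of Lemma 3.2

Since $L_{m-1}=e^{L_m}$, we have $t_m=o(K)$. Since $\lambda K^{2\beta+1}/(2\beta+1)=nB$,

$$\sum_ii^{2\beta}\mu_i^2=\{\rho+o(1)+(1-\rho)/2\}\,nB,$$

so $\theta^{(n)}\in\Theta_\beta(B)$ for large $n$.

Let $v\in\mathcal V_m$ satisfy $F\le2R$. All estimates below are uniform in such $v$. Put $y_l=\log(n\tau_l)$ and $k_l=a_ly_l$. When $y_l>0$, the $l$th term of $u_i$ equals $\exp\{y_l(1-i/k_l)\}$. Since $g(u)\ge(\log u-1)_+$, every such term satisfies

$$G\ge\int_1^\infty(y_l-1-t/a_l)_+\,dt=\frac{k_ly_l}{2}\Big(1-\frac1{y_l}-\frac1{k_l}\Big)_+^2. \tag{16}$$

Fix $j\le m$. From $A\le2R$ we get $1+u_{t_j}\ge\mu_{t_j}^2/(2R)$. Moreover, $\log(N/t_j)\sim L_j$ and $\log(R/N)=o(L_j)$. Hence some term of $u_{t_j}$, with index $\sigma(j)$ say, is at least $\exp\{(2\beta-o(1))L_j\}$. It follows that

$$y_{\sigma(j)}\ge(2\beta-o(1))L_j,\qquad k_{\sigma(j)}>t_j .$$

Both lower bounds tend to infinity, so (16) gives

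$$G\ge(\beta-o(1))\,L_j\,k_{\sigma(j)}. \tag{17}$$

As $G\le2R=o(NL_m)$, this forces $k_{\sigma(j)}<t_{j+1}$ for $j<m$. Thus

$$t_1<k_{\sigma(1)}<t_2<k_{\sigma(2)}<\dots<t_m<k_{\sigma(m)} .$$

The indices $\sigma(1),\dots,\sigma(m)$ are therefore distinct, and so they account for all $m$ terms.

Put $k=k_{\sigma(m)}$. Every term has $k_l\le k$ and $y_l\ge\beta L_m$. Hence $u_i\le m\exp(-\beta L_m^{1/2})=o(1)$ for $i\ge(1+L_m^{-1/2})k$. By (17) with $j=m$, we have $\lambda k\le G+o(R)$, and in particular $k=O(K)$. Consequently

$$b\ge(1-o(1))\rho\lambda\{K-(1+L_m^{-1/2})k-1\}_+\ge\rho R-\rho\lambda k-o(R)\ge\rho R-\rho G-o(R).\qquad∎$$

### S.4. Proof of Theorem 3.1

Steps 1–4 treat the cases in which (7) and (8) are asserted.

*Step 1: the posterior size of $F$.* Let $\Phi=\inf_{0\le k\le K}\{T(k)+\lambda k\}$. Then $\Phi\le R$ on $\Theta_\beta(B)$. Otherwise $T(k)>\lambda(K-k)$ throughout $[0,K]$, which gives the contradiction

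$$nB\ge\sum_ii^{2\beta}\mu_i^2=\int_0^\infty2\beta k^{2\beta-1}T(k)\,dk>\frac{\lambda K^{2\beta+1}}{2\beta+1}=nB .$$

Fix $\eta\in(0,1)$. Since $T$ is nonincreasing, there is $k\in[\eta K,K]$ with $T(k)+\lambda k\le\Phi+2\eta R$. Apply Lemma 3.1 with $\kappa_j=N/L_j$ for $j<m$ and $\kappa_m=k$. Then $r_{j-1}=L_j$ for $j\le m$ and $0\le r_m=O(\log L_m)$, and the hypotheses hold with $d=1$ for large $n$.

We have $\alpha_j\sim\kappa_j/(2\beta L_j)$, and so $2\alpha_j(\beta r_{j-1}+2)^2\sim\beta\kappa_jL_j$. The last quantity is $\beta N=o(R)$ for $j<m$ and is $\lambda k$ for $j=m$. Also $(\log n)^q\sum_j\alpha_j=o(R)$. This is immediate for $q=0$, and for $m=1$ the left side is $O(R(\log n)^{q-2})$.

Lemma S.2 therefore applies with $f_0=\Phi+2\eta R+o(R)$ and $w_0+\pi_0=o(R)$, uniformly in $\theta_0$. Since $\eta$ and $\gamma$ can be arbitrarily small, the posterior concentrates on

$$\{F\le\Phi+\eta R\}\quad\text{for every }\eta>0. \tag{18}$$

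It also concentrates on $\mathcal C=\{F\le C_0R,\ W\le C_0R\}$, where $C_0=2/c$.

*Step 2: the posterior concentrates on $\{W\le\eta R\}$ for every $\eta>0$.* Since $\tau_1=1/a_1$, on $\mathcal C$ we have $u_i\ge n/(eC_0R)$ for $i\le a_1$. Thus $\lfloor a_1\rfloor\, g(n/(eC_0R))\le C_0R$. As $n/R\to\infty$, this gives $a_1=o(R)$ uniformly on $\mathcal C$.

Now let $j\ge2$, so that $q=0$. Put $\bar a=\sqrt{NR}$, which satisfies $N=o(\bar a)$ and $\bar a=o(R)$. Let $v\in\mathcal C$ have $a_j>\eta R$. Obtain $v'$ by replacing $a_j$ with any point of $[\bar a,\bar a+1]$, keeping $\tau_j$ and all other parameters fixed. Then $u_i'\le u_i$ for all $i$, and $u_i'\ge e^{-N/\bar a}u_i$ for $i\le N$. Since $T(N)\le N$,

$$G(v')\le G(v),\qquad W(v')\le W(v),\qquad A(v')\le e^{N/\bar a}A(v)+N=A(v)+o(R).$$

On $\Omega_n(\gamma)$, (12) now gives $\Lambda(v)\le\Lambda(v')\exp\{2\gamma C_0R+o(R)\}$.

Given $\tau_j$ and the parameters of the other terms, the prior density of $a_j$ is proportional to $ah(a)1\{a<1/\tau_j\}$. If $1/\tau_j\le\eta R$, the event $\{a_j>\eta R\}$ has conditional probability zero. Otherwise $[\bar a,\bar a+1]\subset(0,1/\tau_j)$, and the conditional posterior probability of $\mathcal C\cap\{a_j>\eta R\}$ is at most

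$$e^{2\gamma C_0R+o(R)}\,\frac{\int_{\eta R}^\infty ah(a)\,da}{\int_{\bar a}^{\bar a+1}ah(a)\,da}\le\exp\{(2\gamma C_0-D_2\eta)R+o(R)\}.$$

This bound is uniform in the conditioning variables, and it tends to zero if $\gamma<D_2\eta/(2C_0)$. A union bound over $j$ completes the step.

*Step 3: the upper bound.* In (10), use $G\le C_0R$, choose $U$ large, and then apply Step 2. This shows that the posterior concentrates on $\{S\le\eta R\}$ for every $\eta>0$. By (13), it concentrates on

$$\big\{\big|\sqrt n\|\theta-\theta_0\|-\sqrt b\,\big|\le\eta\sqrt R\big\}\quad\text{for every }\eta>0. \tag{19}$$

Since $b\le F$ and $\Phi\le R$, (18) and (19) prove (7).

*Step 4: the lower bound.* Take $\theta_0=\theta^{(n)}$ from Lemma 3.2. Then $\Phi\le T(t_m)+\lambda t_m\le\rho R+o(R)$. By (18), for every $\eta\in(0,1)$, the expected posterior probability of $\{F\le(\rho+\eta)R\}$ tends to one. On this set $b+G\le(\rho+\eta)R$. Subtracting (9) gives $(1-\rho)G\le\eta R+o(R)$, and a second use of (9) gives

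$$b\ge\rho R-\frac{\rho\eta}{1-\rho}R-o(R).$$

Choose $\rho$ close to one and then $\eta$ small. Together with (19), this proves (8).

*Step 5: the case $m=1$, $q\ge2$.* Apply Lemma 3.1 with $d=q$ and $\kappa_1=k=N(\log n)^{-(q-1)/(2\beta+1)}$. Then $\alpha_1=O(k/\log n)$, and both $N$ and $T(k)$ are at most $k(\log n)^{q-1}$. Lemma S.2 applies with $f_0+w_0+\pi_0=O(k(\log n)^{q-1})$, and its second conclusion gives the stated radius. ∎

### S.5. Proof of Theorem 3.2

Write $\zeta=\sqrt n(\theta-\theta_0)$. The likelihood ratio of $\theta$ to $\theta_0$ is $\exp(\sum_iZ_i\zeta_i-\|\zeta\|^2/2)$. Below, the numerator and denominator of Bayes' formula are integrals of this ratio against $\Pi$.

*Parts (a) and (b).* Let $P(\epsilon)=\Pi(\|\theta-\theta_0\|\le\epsilon)$. We bound $P$ from above by Lemma 3.2, and from below under the assumption that the posterior contracts.

Take $\theta^{(n)}$ from Lemma 3.2 with $\rho=3/4$. Since $F\ge b+\rho G$, at this parameter $F\ge R_n/2$ on all of $\mathcal V_m$, for large $n$. Now suppose that, for some $\omega\in(0,1]$,

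$$\theta_{0i}^2\ge\omega\,(\theta^{(n)}_i)^2\quad\text{for all }i. \tag{20}$$

Then at $\theta_0$ we have $F\ge\omega R_n/2$ on $\mathcal V_m$. A Gaussian integral gives

$$\int e^{-\|\zeta\|^2/2}\,d\Pi_v=\exp\Big\{-\frac A2-\frac12\sum_i\log(1+u_i)\Big\}\le e^{-F/2}.$$

Integrating over $v$ and using Markov's inequality, we obtain

$$P(\epsilon)\le\exp(n\epsilon^2/2-\omega R_n/4). \tag{21}$$

Next we claim that if $\mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|\le\epsilon\mid X)\ge\eta>0$ at sample size $n$, then for every $\epsilon'>0$,

$$P(\epsilon)\ge(\eta^2/4)\,e^{-n\epsilon'^2}P(\epsilon'). \tag{22}$$

We may assume $P(\epsilon')>0$. Restrict the denominator to the ball of radius $\epsilon'$ and apply Jensen's inequality. The denominator is then at least $P(\epsilon')\exp(V-n\epsilon'^2/2)$, where $V$ is centered normal with variance at most $n\epsilon'^2$. Since $\mathbb Ee^{-V}\le e^{n\epsilon'^2/2}$, the denominator is at least $(\eta/2)P(\epsilon')e^{-n\epsilon'^2}$ outside an event of probability at most $\eta/2$. The numerator has expectation $P(\epsilon)$. Hence $\eta\le\eta/2+(2/\eta)e^{n\epsilon'^2}P(\epsilon)/P(\epsilon')$, which is (22).

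Let $(\delta_n)$ be a positive sequence, and suppose that $\theta_0\in\Theta_\beta(B)$ satisfies

$$\mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|\le\delta_n\epsilon_{n,m}\mid X)\ge\eta\quad\text{for all }n\ge2^{j_0}. \tag{23}$$

Choose $\epsilon_*$ with $\Pi(\|\theta\|\le\epsilon_*-\sqrt B)\ge1/2$, so that $P(\epsilon_*)\ge1/2$. Apply (22) at the sample sizes $2^{j_0},2^{j_0+1},\dots,2^J=n$. At the first take $\epsilon'=\epsilon_*$, and at each later one take $\epsilon'$ to be the preceding radius. This gives

$$-\log P(\delta_n\epsilon_{n,m})\le CJ+2\sum_{j=j_0}^{J-1}\delta_{2^j}^2R_{2^j},$$

where $C$ depends only on $\eta,j_0,\Pi$ and $B$. Also $R_{2^j}\le2^{-(J-j)/(2\beta+1)}R_n$. If (20) holds at this $n$, comparison with (21) yields

$$\frac\omega4\le\frac{CJ}{R_{2^J}}+2\Delta_J,\qquad\Delta_J=\sum_{j=0}^J\delta_{2^j}^2\,2^{-(J-j)/(2\beta+1)}. \tag{24}$$

If (a) fails, there are $\eta$ and $j_0$ such that (23) holds with $\delta_n=c_\beta$ for every $\theta_0\in\Theta_\beta(B)$. Take $\theta_0=\theta^{(2^J)}$ and $\omega=1$. Since $1-2^{-x}\ge x/2$ on $[0,1]$, we have $2\Delta_J\le4(2\beta+1)c_\beta^2=4/25$. This contradicts (24) for large $J$.

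For (b), $\delta_n\to0$ implies $\Delta_J\to0$. Choose large $J_1<J_2<\cdots$ such that $2^l(\Delta_{J_l}+J_l/R_{n_l})\to0$, where $n_l=2^{J_l}$. Define

$$\theta_{0i}^2=\sum_{l\ge1}2^{-l}\big(\theta_i^{(n_l)}\big)^2 .$$

This parameter lies in $\Theta_\beta(B)$, does not depend on $\Pi$, and satisfies (20) at $n_l$ with $\omega=2^{-l}$. If the limit inferior in (b) were positive, then (23) would hold, and (24) would fail for large $l$.

*Part (c).* Fix $0<\rho'<\rho<1$. Let $\theta_{01}^2=(1-\rho)B/2$, let $\mu_i^2=\rho\lambda$ for $2\le i\le K$, and let $\mu_i=0$ for $i>K$. Then $\theta_0\in\Theta_\beta(B)$ for large $n$. It suffices to show that $\Pi(\|\zeta\|^2\le\rho'R\mid X)\to0$ in probability.

Some compact subset of $\mathcal V_1$ has positive $H$-measure. On it, $A\le\rho R+O(1)$ and $W=O(1)$, and $G=O(\log^2n)$ by (15). By (12), on $\Omega_n(\gamma)$ the denominator is at least

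$$\exp\{-(1+\gamma)\rho R/2-o(R)\}. \tag{25}$$

For the numerator, put $Q=\sum_{i\le K}\zeta_i^2$ and write $\tilde u_i=u_i/\rho=e^{y-i/a}$. We claim that, uniformly over $\mathcal V_1$,

$$-2\log\int e^{-Q/(2\rho)}\,d\Pi_v=\sum_{i\le K}\Big\{\log(1+\tilde u_i)+\frac{\mu_i^2}{\rho(1+\tilde u_i)}\Big\}\ge R-o(R). \tag{26}$$

This is clear if the summand with $i=1$ is at least $R$. Otherwise $1+\tilde u_1\ge n\theta_{01}^2/R$, so that $y\ge\log\tilde u_1\ge(2-o(1))\lambda$ and $ay>1$. Put $k=\min(ay,K)$. The logarithms in (26) sum to at least

$$\sum_{i\le k}y(1-i/k)\ge y(k-2)_+/2\ge\lambda k-o(R).$$

If $(1+L_1^{-1/2})k\le i\le K$, then $k=ay$, $i\ge2$ and $\tilde u_i=o(1)$. The fractions in (26) therefore sum to at least $\lambda(K-k)-o(R)$. This proves the claim.

With probability tending to one, $\sum_{i\le K}Z_i^2\le2K$. On this event $|\sum_{i\le K}Z_i\zeta_i|\le\sqrt{2KR}=o(R)$ whenever $Q\le\rho'R$. The conditional expectation of the numerator, given $(Z_i)_{i\le K}$, is then at most

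$$e^{o(R)}\int_{Q\le\rho'R}e^{-Q/2}\,d\Pi\le e^{(1/\rho-1)\rho'R/2+o(R)}\int e^{-Q/(2\rho)}\,d\Pi\le e^{-(\rho+\chi)R/2+o(R)},$$

where $\chi=(1-\rho)(1-\rho'/\rho)>0$ and the last step uses (26). By Markov's inequality, the numerator is at most $n$ times this bound with probability tending to one. Dividing by (25) with $\gamma<\chi$ completes the proof. ∎

### S.6. Proof of Theorem 3.3

Iterate the logarithm until its value first falls below $10$, and let $m=m_n$ be the last index with $L_m\ge10$. Then $L_m<e^{10}$. Since $L_{j-1}\ge2L_j$ for $j\le m$, we have $m=O(\log n)$ and $\sum_{j=1}^m1/L_j\le1/5$.

Take $\kappa_j=N/L_j^2$ for $1\le j\le m$. Then $L_j\le r_{j-1}\le2L_j$ and $r_j=2\log L_j\le L_j/2$. So Lemma 3.1 applies with $d=2$, and (14) gives $\alpha_j\le N/(\beta L_j^3)$. Therefore

$$\sum_{j=1}^m\alpha_j(\beta r_{j-1}+2)^2\le\frac{4(\beta+1)^2}{\beta}\,N\sum_{j=1}^m\frac1{L_j}\le\frac{(\beta+1)^2}{\beta}\,N,\qquad T(\kappa_m)\le NL_m^{4\beta}\le e^{40\beta}N .$$

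The hyperprior $\sum_l2^{-l}H_l$ gives the set $\mathcal U$ mass at least $2^{-m}H_m(\mathcal U)$. Since $q=0$, Lemma S.2 applies for large $n$ with $f_0+w_0+\pi_0\le C'N$, where $C'$ depends only on $\beta$ and $h$. The posterior thus concentrates on $\{n\|\theta-\theta_0\|^2\le MN\}$ for some $M=M(\beta,h)$. Finally, $N/n=B^{1/(2\beta+1)}n^{-2\beta/(2\beta+1)}$. ∎
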